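# A Short Complexity Proof for Self-Regular Primal-Dual Algorithms in Second-Order Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Roos and Terlaky bounded the number of iterations of primal-dual methods for second-order conic optimization that are based on a self-regular proximity and start from a strictly feasible point in a neighborhood of the central path. For $N$ cones, a fixed kernel function of barrier degree $q$ and a proximity threshold $\mathcal O(N)$, their large-update bound is $\mathcal O\big(N^{\frac{q+1}{2q}}\log\frac N\varepsilon\big)$. We give a short proof of their theorem, with the same step sizes and the same explicit constants. An arithmetic-geometric mean inequality shows that one iteration acts on the eigenvalues of the scaled iterate as a gradient step, followed by a downward correction whose total size is known exactly. Only functions of one real variable are then differentiated. The proof uses just the first of the two conditions that define self-regularity, namely the two-sided bound on the second derivative of the kernel.

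**Keywords:** Second-order Conic Optimization, Interior Point Method, Self-Regularity, Arithmetic-Geometric Mean Inequality, Polynomial Complexity.

**AMS Subject Classification:** 90C51, 90C25

## 1 Introduction

The second-order cone in $\mathbb R^n$ consists of the vectors $z=(z_1,\bar z)\in\mathbb R\times\mathbb R^{n-1}$ with $z_1\ge\|\bar z\|$. Let $K=K^1\times\cdots\times K^N$ be a product of such cones, and let $A$ be a matrix of full row rank. Second-order conic optimization (SOCO) deals with the dual pair of problems

$$
\min\{c^Tx:\ Ax=b,\ x\in K\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\in K\}.
$$

A feasible triple $(x,y,s)$ is *strictly feasible* if $x$ and $s$ lie in the interior $K_+$ of $K$. Primal-dual interior-point methods keep such a triple near a point of the central path, indexed by $\mu>0$. They multiply $\mu$ by $1-\theta$, restore proximity by damped Newton-type steps, and repeat. For constant $\theta$ (large updates), the classical analysis gives $\mathcal O(N\log\frac N\varepsilon)$ steps.

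Peng, Roos and Terlaky improved this estimate by deriving both the proximity $\Psi$ and the search direction from a *self-regular* kernel function. They treated linear optimization (LO) and semidefinite optimization in [7], and SOCO in [6]. Bai, El Ghami and Roos [2] simplified the LO analysis for their class of eligible kernels. That approach was carried over to SOCO by Bai, Wang and Roos [3], and to symmetric cones by Vieira [10].

These conic analyses share two main steps. Let $v$ and $v^+$ be the scaled iterates before and after a step of size $\alpha$ along the scaled directions $d_x,d_s$. First, exponential convexity of the kernel and a majorization argument give

$$
\Psi(v^+)\le\tfrac12\big(\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)\big).
$$

Second, the right-hand side is differentiated twice in $\alpha$. This needs a calculus for functions of eigenvalues, because the spectral decompositions rotate as $\alpha$ varies. In [6] the two steps occupy Lemma 2.3, Proposition 2.10, Lemma 2.11 and Lemma 4.3.

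Our aim is to prove the main result of [6], its Theorem 4.7, without either step. We compare $v^+$ with the *midpoint* of $v+\alpha d_x$ and $v+\alpha d_s$. The midpoint is a function of $v$ alone, so its eigenvalues are explicit. The eigenvalues of $v^+$ lie below them, and orthogonality of $d_x$ and $d_s$ gives the total loss in their squares. What remains is a scalar estimate, and it does not require exponential convexity. (Certain particular kernels without that property have been analyzed before, for instance for LO in [1].)

The eigenvalue comparison, Lemma 2.1, is the second-order cone form of the arithmetic-geometric mean inequality of Bhatia and Kittaneh [4]. We prove it directly. Working with $d_x+d_x'$ for $d_x'=\pm d_s$ is familiar from full-step methods for LO [8]. The scalar bounds in Proposition 3.2 and Lemma 4.3, and the final count, are essentially those of [6, 7], and we include their proofs. Our contribution is the description of a step in Proposition 3.3 and its use in Lemma 4.2, which we have not seen elsewhere. The only result we quote is the existence of the Nesterov–Todd scaling, which is needed to define the algorithm.

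Section 2 contains the facts about the cone. Section 3 treats the proximity and the effect of one step. Section 4 states the algorithm and proves the iteration bound. Throughout, $\|\cdot\|$ is the Euclidean norm and $E$ is the identity matrix.

## 2 Preliminary Results on the Second-Order Cone

In this section $K\subset\mathbb R^n$ is a single cone and $Q=\operatorname{diag}(1,-1,\dots,-1)$.

### 2.1 Eigenvalues and Functions of a Vector

The eigenvalues and the determinant of $z\in\mathbb R^n$ are

$$
\lambda_{\max}(z)=z_1+\|\bar z\|,\qquad \lambda_{\min}(z)=z_1-\|\bar z\|,\qquad \det z=\lambda_{\max}(z)\lambda_{\min}(z)=z^TQz .
$$

Thus $z\in K$ means $\lambda_{\min}(z)\ge0$, and $z\in K_+$ means $\lambda_{\min}(z)>0$. Expanding the squares and using the triangle inequality, we get

$$
\lambda_{\max}(z)^2+\lambda_{\min}(z)^2=2\|z\|^2, \tag{1}
$$

$$
\lambda_{\min}(z+d)\ \ge\ \lambda_{\min}(z)+\lambda_{\min}(d)\ \ge\ \lambda_{\min}(z)-\sqrt2\,\|d\|. \tag{2}
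$$

For $n\ge2$, let $\mathcal C=\{(1,\omega):\|\omega\|=1\}\subset K$. Then

$$
\lambda_{\max}(z)=\max_{f\in\mathcal C}f^Tz,\qquad \lambda_{\min}(z)=\min_{f\in\mathcal C}f^Tz. \tag{3}
$$

Choose a unit vector $\omega$ with $\bar z=\|\bar z\|\omega$, and put $f_\pm=(1,\pm\omega)$. This gives the spectral decomposition

$$
z=\tfrac12\lambda_{\max}(z)f_++\tfrac12\lambda_{\min}(z)f_- . \tag{4}
$$

For a real function $\varphi$, the vector $\varphi(z)$ is obtained by applying $\varphi$ to the two eigenvalues in (4). If $n=1$, both eigenvalues equal $z$, and $\varphi(z)$ has its usual meaning. In either case $\varphi(z)$ is linear in $\varphi$, and its eigenvalues are $\varphi(\lambda_{\max}(z))$ and $\varphi(\lambda_{\min}(z))$, in some order.

### 2.2 Scaling and an Arithmetic-Geometric Mean Inequality

A *scaling matrix* is a symmetric positive definite matrix $G$ such that $GQG=\rho^2Q$ for some $\rho>0$. Then $\det(Gz)=\rho^2\det z$, and $G^{-1}$ is a scaling matrix with constant $1/\rho$. Moreover, $G$ maps $K_+$ onto itself, since it permutes the two components $\pm K_+$ of $\{z:\det z>0\}$ and $G_{11}>0$.

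For any $x,s\in K_+$ there is a scaling matrix $G$ with $Gx=G^{-1}s$. This is the Nesterov–Todd (NT) scaling [5, 9]. We denote the common vector by $x\natural s$. It lies in $K_+$ and satisfies

$$
\|x\natural s\|^2=x^Ts,\qquad \big(\det(x\natural s)\big)^2=\det x\,\det s. \tag{5}
$$

By (1), these two numbers determine the eigenvalues of $x\natural s$. Hence those eigenvalues do not change when $(x,s)$ is replaced by $(Tx,T^{-1}s)$ for any scaling matrix $T$.

**Lemma 2.1** *Let $x,s\in K_+$, $v=x\natural s$ and $u=\frac12(x+s)$. Then*

$$
\lambda_{\min}(v)\le\lambda_{\min}(u),\qquad \lambda_{\max}(v)\le\lambda_{\max}(u).
$$

**Proof:** We have $u=Hv$ with $H=\frac12(G+G^{-1})$. The matrix $H$ maps $K$ into $K$. Also $H-E$ is positive semidefinite, because $t+t^{-1}\ge2$ for $t>0$. This settles the case $n=1$.

Let $n\ge2$, and suppose that $f\in\mathcal C$ and $t\ge0$ satisfy $v-\frac t2f\in K$. Then $u-\frac t2Hf\in K$, so (3) gives

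$$
f^Tu\ \ge\ \tfrac t2f^THf\ \ge\ \tfrac t2f^Tf=t .
$$

By (2), this applies to $t=\lambda_{\min}(v)$ and every $f\in\mathcal C$. By (4), it applies to $t=\lambda_{\max}(v)$ and the vector $f_+$ belonging to $v$. Both claims now follow from (3). □

## 3 Proximities and Search Directions

We return to a product of $N$ cones. Scaling matrices are now block diagonal, and $x\natural s$ and $\varphi(z)$ are formed block by block. Every vector has $2N$ eigenvalues, two from each block.

### 3.1 Kernel Functions and Proximities

**Definition 3.1** ([6, 7]) *A twice continuously differentiable function $\psi$ on $(0,\infty)$ is self-regular if the following two conditions hold.*

*C.1. We have $\psi(1)=\psi'(1)=0$, and for some $\nu_2\ge\nu_1>0$ and $p,q\ge1$,*

$$
\nu_1(t^{p-1}+t^{-q-1})\le\psi''(t)\le\nu_2(t^{p-1}+t^{-q-1}),\qquad t>0 .
$$

*C.2. The function $\xi\mapsto\psi(e^\xi)$ is convex.*

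Condition C.2 is the exponential convexity mentioned in the introduction. From now on we assume only C.1. The model kernel $\Upsilon=\Upsilon_{p,q}$, which has $\nu_1=\nu_2=1$, is given by

$$
\Upsilon(1)=0,\qquad \Upsilon'(t)=\frac{t^p-1}{p}+\frac{1-t^{-q}}{q}.
$$

Both summands of $\Upsilon'(t)$ have the sign of $t-1$, and so does $\psi'(t)$. Integrating C.1 from $1$ gives

$$
\nu_1|\Upsilon'|\le|\psi'|\le\nu_2|\Upsilon'|,\qquad \nu_1\Upsilon\le\psi\le\nu_2\Upsilon . \tag{6}
$$

For $t<1$ we have $|\Upsilon'(t)|\le 1+(t^{-q}-1)$. Therefore

$$
-\psi'(t)\le\nu_2t^{-q}\qquad\text{for all }t>0. \tag{7}
$$

Given a strictly feasible triple and $\mu>0$, let $G$ be the NT scaling of $(x,s)$ and put

$$
v=\frac{Gx}{\sqrt\mu}=\frac{G^{-1}s}{\sqrt\mu}.
$$

Let $\lambda_1,\dots,\lambda_{2N}$ be the eigenvalues of $v$. We define the proximity $\Psi$ and the nonnegative numbers $\sigma,m,M$ by

$$
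\Psi(x,s,\mu)=\Psi(v)=\sum_i\psi(\lambda_i),\qquad \sigma^2=\sum_i\psi'(\lambda_i)^2,\qquad m=\min_i\lambda_i,\qquad M=\max_i\lambda_i .
$$

Replacing $\mu$ by $(1-\theta)\mu$ multiplies $v$ by $\vartheta=(1-\theta)^{-1/2}$.

**Proposition 3.2** *Under condition C.1,*

$$
\frac{\nu_1}2\sum_i(\lambda_i-1)^2\le\Psi(v)\le\frac{\sigma^2}{2\nu_1}, \tag{8}
$$

$$
M^p\le1+\frac{p\sigma}{\nu_1},\qquad m^{-q}\le1+\frac{q\sigma}{\nu_1}. \tag{9}
$$

*If $\Psi(v)\le\tau$ and $\theta\in(0,1)$, then*

$$
\Psi(\vartheta v)\le\psi_0(\theta,\tau,2N):=\nu_2\left(\vartheta^{p+1}\frac{\tau}{\nu_1}+2\vartheta\Upsilon'(\vartheta)\sqrt{\frac{N\tau}{\nu_1}}+2N\Upsilon(\vartheta)\right). \tag{10}
$$

**Proof:** Since $\psi''\ge\nu_1$, Taylor's formula at $1$ and at $t$ gives

$$
\frac{\nu_1}2(t-1)^2\le\psi(t)\le\psi'(t)(t-1)-\frac{\nu_1}2(t-1)^2\le\frac{\psi'(t)^2}{2\nu_1}.
$$

Summing over the eigenvalues proves (8). By (6), each summand of $\Upsilon'(\lambda_i)$ has absolute value at most $\sigma/\nu_1$, which proves (9).

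The function $t\mapsto\Upsilon(\vartheta t)-\vartheta^{p+1}\Upsilon(t)$ has second derivative $(\vartheta^{1-q}-\vartheta^{p+1})t^{-q-1}\le0$. It therefore lies below its tangent at $t=1$:

$$
\Upsilon(\vartheta t)\le\vartheta^{p+1}\Upsilon(t)+\vartheta\Upsilon'(\vartheta)(t-1)+\Upsilon(\vartheta).
$$

Sum this over $t=\lambda_i$. By (8) and the Cauchy–Schwarz inequality, $\sum_i(\lambda_i-1)\le2\sqrt{N\tau/\nu_1}$. Now (6) gives (10). □

### 3.2 The Search Direction and the Eigenvalues after a Step

With $\bar A=AG^{-1}/\sqrt\mu$, the search direction of [6] is defined by

$$
\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=-\psi'(v), \tag{11}
$$

together with $\Delta x=\sqrt\mu\,G^{-1}d_x$ and $\Delta s=\sqrt\mu\,Gd_s$. Thus $d_x$ and $d_s$ are the projections of $-\psi'(v)$ onto the null space and the row space of $\bar A$. Using (1), we obtain

$$
d_x^Td_s=0,\qquad 2\|d_x\|^2+2\|d_s\|^2=\sigma^2. \tag{12}
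$$

A step of size $\alpha$ leads to $(x^+,y^+,s^+)=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$, which again satisfies the linear constraints. When this triple is strictly feasible, $v^+$ denotes its scaled vector for the same $\mu$.

**Proposition 3.3** *Let $\alpha>0$ and $h:=\alpha\sigma<m$, and put $\eta_i=\lambda_i-\frac\alpha2\psi'(\lambda_i)$. Then the step is strictly feasible, and the eigenvalues $\lambda_i^+$ of $v^+$ can be numbered so that*

$$
0<\lambda_i^+\le\eta_i\quad(1\le i\le 2N),\qquad \sum_i\big(\eta_i^2-(\lambda_i^+)^2\big)=\frac{h^2}4. \tag{13}
$$

**Proof:** Put

$$
\tilde x=\frac{Gx^+}{\sqrt\mu}=v+\alpha d_x,\qquad \tilde s=\frac{G^{-1}s^+}{\sqrt\mu}=v+\alpha d_s .
$$

By (2) and (12), all eigenvalues of $\tilde x$ and $\tilde s$ are at least $m-h>0$. So the step is strictly feasible. By (5), the vectors $v^+$ and $\tilde x\natural\tilde s$ have the same eigenvalues in each block.

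The midpoint $u=\frac12(\tilde x+\tilde s)=v-\frac\alpha2\psi'(v)$ has the eigenvalues $\eta_i$. In each block, number the two eigenvalues of $v^+$ in the same order of size as those of $u$. Lemma 2.1 then gives $\lambda_i^+\le\eta_i$. Finally, by (1), (5) and (12),

$$
\sum_i\big(\eta_i^2-(\lambda_i^+)^2\big)=2\|u\|^2-2\tilde x^T\tilde s=\frac12\|\tilde x-\tilde s\|^2=\frac{\alpha^2}2\|d_x-d_s\|^2=\frac{h^2}4. \qquad\square
$$

The rest of the proof uses no further property of the cone.

## 4 Polynomial Complexity of the Primal-Dual Algorithm

### 4.1 The Algorithm

Two step sizes are considered in [6]. To describe them, suppose that $\sigma>0$, and for $0\le h<m$ let

$$
\begin{aligned}
F(h)&=\nu_2\int_0^h\big((M+t)^{p-1}+(m-t)^{-q-1}\big)\,dt\\
&=\frac{\nu_2}p\big((M+h)^p-M^p\big)+\frac{\nu_2}q\big((m-h)^{-q}-m^{-q}\big).
\end{aligned}
$$

This function increases from $0$ to $\infty$. The step sizes $\alpha^*$ and $\alpha_0$ are defined by

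$$
F(\alpha^*\sigma)=\sigma,\qquad \alpha_0=\nu_5\,\sigma^{-\frac{q+1}q},
$$

where

$$
\nu_5=\min\left\{\frac{\nu_1}{2\nu_1\nu_2+p(\nu_1+2\nu_2)},\ \frac{\nu_1^2}{(1+\nu_1)\big(2\nu_2(\nu_1+q)+\nu_1q\big)}\right\}. \tag{14}
$$

These definitions come from (60), (62) and (63) of [6]. Theorem 4.5 there prints the exponent in $\alpha_0$ as $\frac{q-1}q$, which we read as a misprint for the exponent in (63).

Lemma 4.3 below shows that $\alpha_0\le\alpha^*$ whenever the algorithm takes a step. We call a step size *admissible* if it lies in $[\alpha_0,\alpha^*]$, or if it is strictly feasible and reduces $\Psi$ at least as much as some step size in that interval. This includes both choices of [6], as well as exact line search.

> **Primal-Dual Algorithm** ([6])
>
> **Input:** $\tau\ge\nu_1^{-1}$, $\varepsilon>0$, $\theta\in(0,1)$, and a strictly feasible $(x,y,s)$ with $\Psi(x,s,1)\le\tau$. Set $\mu=1$.
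>
> **While** $N\mu\ge\varepsilon$:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. **While** $\Psi(x,s,\mu)\ge\tau$: solve (11), choose an admissible $\alpha$, and replace $(x,y,s)$ by $(x^+,y^+,s^+)$.

An *iteration* is one pass through the inner loop. The input already has accuracy parameter $N\mu=N$, so we assume $\varepsilon<N$.

**Remark 4.1** *At termination, (1), (5) and (8) give $x^Ts=\frac\mu2\sum_i\lambda_i^2\le\mu\big(\sqrt N+\sqrt{\tau/\nu_1}\big)^2$. The final duality gap is therefore $\mathcal O(\varepsilon)$ if $\tau/\nu_1=\mathcal O(N)$.*

### 4.2 Complexity of the Algorithm

We estimate the change of the proximity in two moves, from $\lambda_i$ to $\eta_i$ and then from $\eta_i$ to $\lambda_i^+$.

**Lemma 4.2** *If $\sigma>0$ and $0<\alpha\le\alpha^*$, then the step is strictly feasible and*

$$
\Psi(v^+)\le\Psi(v)-\frac{\alpha\sigma^2}4 .
$$

**Proof:** Put $h=\alpha\sigma$. Then $h<m$ and $F(h)\le\sigma$, and Proposition 3.3 applies. Since $\sum_i(\eta_i-\lambda_i)^2=h^2/4$, we have $|\eta_i-\lambda_i|\le h/2$. By (13),

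$$
(\lambda_i^+)^2\ge\Big(m-\frac h2\Big)^2-\frac{h^2}4=m(m-h).
$$

Hence all the numbers $\lambda_i,\eta_i,\lambda_i^+$ lie between $\ell:=\sqrt{m(m-h)}$ and $L:=M+\frac h2$.

For the first move, Taylor's formula and C.1 give

$$
\sum_i\big(\psi(\eta_i)-\psi(\lambda_i)\big)\le-\frac{h\sigma}2+\frac{\nu_2h^2}8\big(L^{p-1}+\ell^{-q-1}\big).
$$

For the second move, (7) gives $-\psi'(t)\le\nu_2\ell^{-q-1}t$ for $t\ge\ell$. So, by (13),

$$
\sum_i\big(\psi(\lambda_i^+)-\psi(\eta_i)\big)\le\nu_2\ell^{-q-1}\sum_i\int_{\lambda_i^+}^{\eta_i}t\,dt=\frac{\nu_2h^2}8\,\ell^{-q-1}.
$$

Adding the two estimates, we obtain

$$
\Psi(v^+)-\Psi(v)\le-\frac{h\sigma}2+\frac{\nu_2h}4\Big(\frac h2L^{p-1}+h\,\ell^{-q-1}\Big). \tag{15}
$$

Clearly $\frac h2L^{p-1}\le\int_{h/2}^h(M+t)^{p-1}dt$. Also, $\ell^{-2}$ is the mean value of $(m-t)^{-2}$ on $[0,h]$. Jensen's inequality with exponent $\frac{q+1}2\ge1$ therefore gives $h\ell^{-q-1}\le\int_0^h(m-t)^{-q-1}dt$. Thus the last term of (15) is at most $\frac h4F(h)\le\frac{h\sigma}4$. □

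The next lemma is Lemma 4.4 of [6], without the hypothesis $M>1$ made there.

**Lemma 4.3** *If $\Psi(v)\ge\nu_1^{-1}$, then $\alpha_0\le\alpha^*$.*

**Proof:** By (8), $\sigma\ge1$. Put $h=\alpha_0\sigma=\nu_5\sigma^{-1/q}$. We must show that $h<m$ and $F(h)\le\sigma$. Replacing $M$ by $\max\{M,1\}$ preserves (9) and does not decrease $F$, so we may assume $M\ge1$.

For $k\ge1$, let $B_k=1+k/\nu_1$ and $\kappa_k=(k+2\nu_2B_k)^{-1}$. Then (14) reads $\nu_5=\min\{\kappa_p,\kappa_q/B_1\}$. By (9) and Bernoulli's inequality, $M^p\le B_p\sigma$ and $m^{-q}\le B_q\sigma\le B_1^q\sigma$. Consequently

$$
h/M\le\nu_5\le\kappa_p,\qquad h/m\le\nu_5B_1\le\kappa_q<1 .
$$

Bernoulli's inequality also gives

$$
(1+\kappa_k)^k\le(1-\kappa_k)^{-k}\le\frac1{1-k\kappa_k}=1+\frac k{2\nu_2B_k}.
$$

Using this for $k=p$ and $k=q$ in the formula for $F$, we get

$$
F(h)\le\frac{M^p}{2B_p}+\frac{m^{-q}}{2B_q}\le\sigma. \qquad\square
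$$

We can now prove Theorem 4.7 of [6], under condition C.1 alone.

**Theorem 4.4** *Let $\psi$ satisfy C.1, as every self-regular function does. Let $\tau\ge\nu_1^{-1}$, $\theta\in(0,1)$ and $0<\varepsilon<N$. Started from a strictly feasible point with $\Psi(x,s,1)\le\tau$ and run with admissible step sizes, the algorithm stops after at most*

$$
\left\lceil\frac{8q\,\nu_1^{-\frac{q-1}{2q}}}{\nu_5(q+1)}\,\psi_0(\theta,\tau,2N)^{\frac{q+1}{2q}}\right\rceil\left\lceil\frac1\theta\log\frac N\varepsilon\right\rceil
$$

*iterations. For $\psi=\Upsilon_{p,q}$, with $\nu_1=\nu_2=1$, this bound equals*

$$
\left\lceil\frac{8q\max\{3p+2,\,6q+4\}}{q+1}\,\psi_0(\theta,\tau,2N)^{\frac{q+1}{2q}}\right\rceil\left\lceil\frac1\theta\log\frac N\varepsilon\right\rceil .
$$

**Proof:** Put $\gamma=\frac{q+1}{2q}\in(\frac12,1]$ and $\beta=\frac14\nu_5\nu_1^{1-\gamma}$. Every iteration starts with $\Psi(v)\ge\tau\ge\nu_1^{-1}$. By Lemmas 4.2 and 4.3 and by (8), it preserves strict feasibility and satisfies

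$$
\Psi(v)-\Psi(v^+)\ge\frac{\alpha_0\sigma^2}4=\frac{\nu_5}4\,(\sigma^2)^{1-\gamma}\ge\beta\,\Psi(v)^{1-\gamma}.
$$

Since $t^\gamma$ is concave,

$$
\Psi(v^+)^\gamma\le\Psi(v)^\gamma+\gamma\Psi(v)^{\gamma-1}\big(\Psi(v^+)-\Psi(v)\big)\le\Psi(v)^\gamma-\beta\gamma .
$$

Before each update of $\mu$ we have $\Psi\le\tau$. By (10), each inner loop therefore starts with $\Psi\le\psi_0(\theta,\tau,2N)$. As $\Psi\ge0$, the loop ends within $\psi_0(\theta,\tau,2N)^\gamma/(\beta\gamma)$ iterations. This gives the first factor.

After $k\ge1$ updates, $N\mu=N(1-\theta)^k<Ne^{-k\theta}$. So the number of updates is at most the second factor. Finally, for $\nu_1=\nu_2=1$, formula (14) gives $\nu_5^{-1}=\max\{3p+2,6q+4\}$. □

The asymptotic bounds of [6] follow. We have $\Upsilon''\le2\vartheta^{p-1}$ on $[1,\vartheta]$ and $\vartheta-1\le\theta\vartheta$. Hence $\Upsilon'(\vartheta)\le2\theta\vartheta^p$ and $\Upsilon(\vartheta)\le\theta^2\vartheta^{p+1}$, so that, uniformly in $q$,

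$$
\psi_0(\theta,\tau,2N)\le\frac{\nu_2}{(1-\theta)^{\frac{p+1}2}}\left(\sqrt{\tau/\nu_1}+2\theta\sqrt N\right)^2 .
$$

Fix $p,\nu_1,\nu_2$, so that $\nu_5^{-1}=\mathcal O(q)$, and let $\varepsilon\le N/2$.

- For fixed $\theta$ and $\tau=\mathcal O(N)$, the algorithm needs $\mathcal O\big(qN^{\frac{q+1}{2q}}\log\frac N\varepsilon\big)$ iterations.
- If in addition $N\ge3$ and $q=\log N$, this becomes $\mathcal O\big(\sqrt N\log N\log\frac N\varepsilon\big)$.
- For fixed $q$, $\tau=\mathcal O(1)$ and $\theta\le\frac12$ of order $N^{-1/2}$, the bound is $\mathcal O\big(\sqrt N\log\frac N\varepsilon\big)$.

We close by checking that Theorem 4.4 covers kernels that are not self-regular. Define $\psi$ by $\psi(1)=\psi'(1)=0$ and

$$
\psi''(t)=\min\big\{6,\ 1+20\,|t-\tfrac12|\big\}\,(1+t^{-2}).
$$

Then C.1 holds with $p=q=\nu_1=1$ and $\nu_2=6$. Condition C.2 would require $\psi'(t)+t\psi''(t)\ge0$ for all $t>0$. But $\psi''\ge12$ on $[\frac34,1]$, so $\psi'(\frac12)\le-3$, whereas $\frac12\psi''(\frac12)=\frac52$.
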